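# Approximate Bisimulation and Discretization of Closed Hybrid CSP without Stability or Time Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid CSP (HCSP) adds differential equations and interrupts to CSP. The known theorems that replace an HCSP process by an approximately bisimilar discrete one assume robust safety. They also assume either a bounded time horizon, or globally asymptotically stable dynamics and bounded repetition. We remove stability and both bounds for closed processes with semialgebraic tests and assignments. The target language has exact real arithmetic, while loops and variable waits.

For effectively given vector fields, we compute one discrete process that is approximately bisimilar to the given process for all time, from every initial state satisfying a robustness condition with no uniform margins. Its total timing error stays within the prescribed precision. For analytic vector fields we drop robustness as well: a discrete process with one possibly noncomputable constant works from almost every initial state, and from every algebraic one. In this second result, none of closedness, the exceptional set and the noncomputable constant can be avoided in general. We give no bound on the cost of the computation.

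**Keywords:** HCSP, approximate bisimulation, discretization, unbounded time, o-minimality

## 1 Introduction

An embedded system is usually designed and verified as a model in which software interacts with differential equations. What is finally executed is a discrete program, so the two must be related by a proof. HCSP [5] is a language for such models, and approximate bisimulation [6] is a suitable relation: it preserves branching behaviour while tolerating small errors.

Yan, Jiao, Li, Wang and Zhan [1] gave a discretization theorem for HCSP. It asserts that a process, started in a given state, is approximately bisimilar to its Euler discretization under three assumptions:

- every ordinary differential equation (ODE) is globally asymptotically stable (GAS);
- every repetition has a known bound;
- the process is *robustly safe*, meaning that its exits and tests have fixed positive margins.

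They asked whether stability and robust safety could be dropped by bounding time. Later work on generating SystemC and C code [2–4] drops stability on a bounded interval $[0,T]$. The step size then depends on $T$, and robust safety is still assumed. These results do not cover a control loop that may repeat indefinitely, or even one oscillator that runs forever.

Several other lines of work are relevant. Symbolic models give approximate bisimulations for all time under incremental stability [7]. Collins [8] showed that the finite-time evolution of a hybrid system is computable in the absence of tangential and corner contacts with guards. This is the closest predecessor of the numerical part of Theorem 1, to which we add tests with zero margin and a bisimulation on unbounded time. Euler approximations also underlie completeness theorems for hybrid programs [11], including a recent one for robust reachability without explicit margins [12]. Those theorems concern individual formulas, and do not construct an equivalent process.

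We borrow several techniques. Recomputation at increasing precision comes from exact real arithmetic [10], and exhaustive search for enclosures from [9]. Storing a table in a real constant, and decomposing computations into semialgebraic paths, are standard for real machines [13]. O-minimality was applied to hybrid systems in [14].

Our positive results concern *closed* processes, which do not communicate with an environment, and whose tests and assignments are semialgebraic. The contributions are as follows.

- For effective vector fields, we compute a discretization that needs no stability, time bound or repetition bound. It is independent of the initial state, and is correct wherever the process is *weakly robust* (Theorem 1).
- With one possibly noncomputable constant, no robustness assumption is needed. One discretization is correct from all algebraic initial states and, for analytic vector fields, from almost all initial states (Theorem 2).
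- The second result fails for open processes, fails with "all" in place of "almost all", and fails with computable constants (Theorem 3).

The generality has a price. Unlike those of [1–4], our translation treats the process as a whole, and we claim no efficiency for it. It also uses while loops and variable waits, both of which we show to be necessary.

Sections 2–4 fix the background, the notion of bisimulation and the language. Section 5 gives the construction and the theorems, Section 6 gives examples, and Section 7 concludes. The proofs are in the Appendix.

## 2 Preliminary

We use the maximum norm, and write $\mathbb B(z,r)$ for a closed ball. A *box* is a product of nondegenerate compact intervals with rational endpoints.

A vector field is a locally Lipschitz map $f:\Omega\to\mathbb R^m$ on an open set $\Omega\subseteq\mathbb R^m$. We write $X(t,x)$ for the maximal solution of $\dot x=f(x)$ starting at $x$. The map $X$ is continuous on an open domain, and is analytic if $f$ is. Solutions need not exist for all time.

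**Definition 1.** A vector field $f$ is *effective* if we are given algorithms for two tasks:

1. approximating $f$ to any accuracy at rational points of $\Omega$;
2. enumerating triples $(Q,M,L)$, where $Q\subseteq\Omega$ is a box and the positive rationals $M,L$ are a bound and a Lipschitz constant for $f$ on $Q$, such that the interiors of the boxes cover $\Omega$.

For example, take a field built from rationals, arithmetic operations, $\sqrt{\ }$, $\exp$, $\ln$, $\sin$ and $\cos$. By interval arithmetic it is effective on the set where denominators are nonzero and the arguments of $\sqrt{\ }$ and $\ln$ are positive. It is also analytic there.

We use two groups of standard facts.

**(S) Semialgebraic sets [15].** Quantifiers over the ordered field $\mathbb R$ can be eliminated effectively. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. A semialgebraic relation has a semialgebraic choice function. A semialgebraic map on a nonempty open set is analytic on some nonempty open subset. No nonzero polynomial vanishes on an arc of the graph of $\ln$.

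**(O) O-minimality of $\mathbb R_{\rm an}$ [16].** Call a set *definable* if it is first-order definable from real polynomials and restrictions to boxes of functions analytic near those boxes. Given finitely many definable subsets of a definable set $S$, and definable maps on them, there is a finite definable partition of $S$, compatible with the subsets, on whose pieces the maps are continuous. Every nonempty definable $A$ satisfies $\dim(\overline A\setminus A)<\dim A$. A definable set of dimension less than $d$ has $d$-dimensional Hausdorff measure zero.

## 3 Transition systems and approximate bisimulation

A transition system has states, an initial state, an observation map $H$ into $\mathbb R^n$, and labelled transitions. A label is the silent action $\tau$, a delay $d\ge0$, or a communication event.

Weak transitions are as usual for timed processes. The transition $\overset{\tau}{\Rightarrow}$ is a possibly empty sequence of $\tau$ steps. For an event $l$, $\overset{l}{\Rightarrow}$ is an $l$ step surrounded by $\tau$ steps. For a delay $d$, $\overset{d}{\Rightarrow}$ is a finite sequence of $\tau$ steps and delays with total duration $d$.

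Put $\mathit{dis}(l,l')=|l-l'|$ for two delays. Otherwise $\mathit{dis}(l,l')$ is $0$ if $l=l'$ and $\infty$ if not.

**Definition 2.** A relation $\mathcal B$ between two systems is an *$(h,\varepsilon)$-approximate bisimulation* if, for every $(p,q)\in\mathcal B$:

1. $\|H(p)-H(q)\|\le\varepsilon$;
2. each $p\xrightarrow{l}p'$ is matched by some $q\overset{l'}{\Rightarrow}q'$ with $\mathit{dis}(l,l')\le h$ and $(p',q')\in\mathcal B$;
3. the same holds with the two systems exchanged.

As in [4], events are matched exactly and the states inside a sequence of $\tau$ steps are observed. In [1] maximal $\tau$ sequences are merged. The proof of Lemma 2 treats that convention too.

## 4 Hybrid CSP (HCSP)

### 4.1 Syntax

A process is a parallel composition of sequential components with disjoint variables:

$$
\begin{aligned}
P::={}&\mathrm{skip}\mid x:=e\mid \mathrm{wait}\ e\mid ch?x\mid ch!e\mid P;P\mid B\to P\mid P\sqcap P\mid P^*\mid \mathrm{while}\ B\ \mathrm{do}\ P\\
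&\mid \square_i\,(io_i\to P_i)\mid\langle\dot{\mathbf x}=f\,\&\,B\rangle\mid\langle\dot{\mathbf x}=f\,\&\,B\rangle\unrhd\square_i\,(io_i\to P_i).
\end{aligned}
$$

Here $\sqcap$ is internal choice, $\square$ is a choice among communications, and $P^*$ repeats $P$ any number of times. An evolution follows its ODE until $B$ fails or one of the listed communications occurs. As in [1], its domain $B$ is open.

Expressions $e$ denote continuous semialgebraic functions, and conditions $B$ denote semialgebraic sets, both defined over $\mathbb Q$. A real parameter is a variable that is never assigned.

A process is *closed* if every channel joins two of its components. It is *discrete* if it has no evolution statement. We allow a discrete process to contain finitely many real constants, and say which ones it uses.

The syntax extends that of [1] by while loops and nonconstant waits. Without stability, both are needed in the target.

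**Proposition 1.** For any $h,\varepsilon>0$, a discrete process that is $(h,\varepsilon)$-approximately bisimilar to $\langle\dot x=x\,\&\,\mathrm{true}\rangle$ from $x=1$ contains a while loop and a nonconstant wait.

### 4.2 Transition system of HCSP

We present the operational semantics as a finite control graph. Each component has a hidden timer $r$. The statement $\mathrm{wait}\ e$ sets $r$ to $e$ and lets it decrease at rate $1$ while $r>0$.

A state is a pair $(\ell,x)$. The *location* $\ell$ lists the control points of the components. The vector $x\in\mathbb R^m$ lists the $n\ge1$ variables and then the timers, and $H$ projects onto the variables.

Each location has finitely many *edges*. An edge $\sigma$ has a guard $G_\sigma$, a continuous update $R_\sigma$ and a target location. Edges represent skips, assignments, timer settings, outcomes of tests, internal choices, loop decisions, internal communications, and exits from evolutions and waits. An exit from a domain $B$ has guard $\neg B$. An interrupt offers its communications until its exit edge is taken.

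Every edge is labelled $\tau$ and changes at most one variable. Let $i(\sigma)$ be the index of that variable, or $1$ if there is none. Let $\mathit{En}(\ell,x)$ be the set of edges enabled at $(\ell,x)$, and put

$$I_\ell=\{x:\mathit{En}(\ell,x)=\emptyset\}.$$

This set is either empty or the intersection of the domains of the running evolutions and waits. Hence it is open.

The field $f_\ell$ combines the running ODEs and timers, and gives rate $0$ to all other coordinates. In particular, terminated components idle. A coordinate $i$ is *plain* at $\ell$ if its rate is syntactically a rational constant $\rho_{\ell,i}$.

Edges are urgent. For $d>0$ we have $(\ell,x)\xrightarrow{d}(\ell,X_\ell(d,x))$ exactly when this solution exists and lies in $I_\ell$ during $[0,d)$. A delay of $0$ is always possible. An open process also has transitions labelled by its external communications, which do not prevent time from passing.

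A process $P$ started from $v\in\mathbb R^n$ has initial vector $(v,0)$. A discretization $D$ contains the variables of $P$, and only these are observed. It starts with them equal to $v$ and everything else equal to $0$. We write $P\cong^v_{h,\varepsilon}D$ if an $(h,\varepsilon)$-approximate bisimulation relates the two initial states. We add *without drift* if the matching can be chosen so that the total elapsed times of matched runs always differ by at most $h$.

## 5 Discretization of HCSP

Without stability, an error made early can grow without bound. Our discrete process therefore never computes from its previous approximations. It retains the exact initial state and the sequence of moves made so far, and derives each new approximation from these.

Fix a closed process $P$ and precisions $h,\varepsilon>0$.

### 5.1 Discretization of continuous dynamics

Let $K$ be a box, let $0\le a\le b$ be rationals with $b>0$, and let $U$ be open and semialgebraic over $\mathbb Q$. We write

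$$K\vdash_{[a,b]}U$$

if every solution starting in $K$ exists on $[0,b]$ and lies in $U$ throughout $[a,b]$. Euler's method with error bounds certifies every true statement of this form.

**Lemma 1.** For an effective vector field, the true statements $K\vdash_{[a,b]}U$ can be enumerated by an algorithm obtained from those of Definition 1.

### 5.2 Discretization of processes

**Histories.** A *history* $w$ is a path in the control graph from the initial location, in which an extra letter $\varphi$ may also occur. This letter stands for an evolution continued until some edge is enabled. Let $\ell_w$ be the last location of $w$.

We define inductively when $w$ is *feasible from $v$*, together with the vector $x_w$ that it reaches. The empty history is feasible and reaches $(v,0)$. For feasible $w$, put $E_w=\mathit{En}(\ell_w,x_w)$.

- If $\sigma\in E_w$, then $w\sigma$ is feasible and reaches $R_\sigma(x_w)$.
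- If $E_w=\emptyset$, put $X_w(t)=X_{\ell_w}(t,x_w)$. Let $\theta_w\in(0,\infty]$ be the supremum of the times up to which $X_w$ exists and stays in $I_{\ell_w}$. If $X_w(\theta_w)$ exists, the evolution *ends*. Then $w\varphi$ is feasible and reaches $X_w(\theta_w)\in\partial I_{\ell_w}$.

If $E_w=\emptyset$ but $f_{\ell_w}$ is undefined at $x_w$, the process is *stuck*. We then put $\theta_w=0$, and the evolution does not end.

The *execution* of a feasible history of length $k$ is the sequence $(x_0,d_1,x_1,\dots,d_k,x_k)$ of its vectors and durations. Edges have duration $0$.

**Instructions.** There are three kinds of instruction, all with dyadic rational data. They are *correct* for $v$ and a feasible $w$ under the following conditions.

- $\mathrm{Jump}(E,(z_\sigma)_{\sigma\in E})$: we have $E=E_w\neq\emptyset$, and $|R_\sigma(x_w)_{i(\sigma)}-z_\sigma|\le\varepsilon$ for all $\sigma\in E$.
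- $\mathrm{Run}(a,b,z)$: we have $E_w=\emptyset$ and $0\le a<b<\theta_w$, and $\|HX_w(t)-z\|\le\varepsilon$ on $[a,b]$.
- $\mathrm{End}(a,b,z)$: we have $E_w=\emptyset$, the evolution ends, $0<a<\theta_w\le b\le a+h2^{-|w|-1}$, and $\|HX_w(t)-z\|\le\varepsilon$ on $[a,\theta_w]$.

**Tables.** Fix a finite, possibly empty, tuple $\bar c$ of reals. An *entry* is a triple $(C,w,\iota)$ of a cell, a history and an instruction. The *cell* $C\subseteq\mathbb R^n$ is given by a quantifier-free formula with coefficients in $\mathbb Z[\bar c]$. The entry is *sound* if $\iota$ is correct for every $v\in C$ from which $w$ is feasible. A *table* is a set of sound entries.

**Definition 3.** A table is *complete at $v$* if, for each $w$ feasible from $v$, its entries with history $w$ and cell containing $v$ include:

1. a Jump, if $E_w\ne\emptyset$;
2. if $E_w=\emptyset$, for each $t\in[0,\theta_w)$, a $\mathrm{Run}(a,b,z)$ with $a<t<b$ or $a=t=0$;
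3. an End, if the evolution after $w$ ends.

Number all possible entries effectively. A table $\mathcal T$ can be supplied to a program as a computable list, in which blanks are allowed. It can also be supplied by the constant

$$\alpha=\sum_{j\ge0}\chi_j3^{-j-1},$$

where $\chi_j$ is $1$ if entry $j$ belongs to $\mathcal T$ and $0$ otherwise. Either way its entries come in a fixed order.

**The discrete process.** An entry *applies* to $(u,w,t)$ if its history is $w$ and its cell contains $u$. For a Run we also require $a\le t<b$, and for an End we require $a\le t$. Define $D_{\mathcal T}=\mathit{Store}\parallel\mathit{Main}$, where *Store* holds the observed variables.

```
Store = init!x_1; ...; init!x_n;
        while true do
          ( []_i put_i?x_i -> skip   []   []_σ jmp_σ?x_i(σ) -> skip )

Main  = init?u_1; ...; init?u_n;  w := empty history;  t := 0;
        while true do
          find the first entry of T that applies to (u,w,t);
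          case Jump(E,(z_σ)): []_{σ in E} jmp_σ!z_σ -> w := wσ
          case Run(a,b,z):    put_1!z_1; ...; put_n!z_n; wait (b-t); t := b
          case End(a,b,z):    put_1!z_1; ...; put_n!z_n; wait (b-t);
                              t := 0;  w := wφ
```

This abbreviates a discrete process with finitely many variables and polynomial expressions:

- Histories and entries are coded by integers. While programs with finitely many counters compute all recursive functions [17].
- A coded polynomial is evaluated at $(u,\bar c)$ one monomial at a time, with a fixed number of real variables. This decides membership in a cell.
- Dyadic numbers are produced by addition, subtraction and halving.
- The next digit of $\alpha$ is read by tripling the current remainder, comparing it with $1$, and subtracting the digit.
- There are finitely many sets $E$, so the Jump case is a finite case distinction.

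**Lemma 2.** If $\mathcal T$ is complete at $v$, then $P\cong^v_{h,\varepsilon}D_{\mathcal T}$ without drift.

### 5.3 Properties

It remains to find complete tables. Numerical enclosures alone cannot decide a test such as $x=0$. We combine them with the facts about an execution that are known exactly.

A *sketch* of a history $w$ from $v$ is a sequence $(x_0,d_1,x_1,\dots,d_k,x_k)$ with $x_0=(v,0)$ that satisfies the following for each $j$.

- If move $j$ is an edge $\sigma$, then $x_{j-1}\in G_\sigma$, $x_j=R_\sigma(x_{j-1})$ and $d_j=0$.
- If move $j$ is $\varphi$ at location $\ell$, then $x_{j-1}\in I_\ell$, $x_j\in\partial I_\ell$ and $d_j>0$. Moreover $x_{j,i}=x_{j-1,i}+\rho_{\ell,i}d_j$ for each plain coordinate $i$.

These conditions are semialgebraic over $\mathbb Q$, and the execution of a feasible history is one of its sketches.

**Definition 4 (Weakly robust).** $P$ is *weakly robust at $v$* if every $w$ feasible from $v$ satisfies two conditions.

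- **(W1)** If the evolution after $w$ ends, then $X_w(t)\notin\overline{I_{\ell_w}}$ for some times $t>\theta_w$ arbitrarily close to $\theta_w$.
- **(W2)** There is $\gamma>0$, depending on $v$ and $w$, such that every sketch of $w$ from $v$ within $\gamma$ of the execution satisfies $\mathit{En}(\ell_w,x_k)=E_w$.

Condition (W2) admits tests with any positive margin, even if the margins tend to zero along a run. It admits tests on data that do not depend on an ODE. It also admits zero-margin tests decided by exact relations, such as $x=0$ after an exit from $x>0$, or the expiry of two equal timers started together.

Robust safety [1] requires fixed margins in conditionals, and requires a solution to be well outside its domain within time $\delta$ of an exit. The latter requirement, imposed for every $\delta$, gives (W1). The two notions are not literally nested: [1] fixes $\delta$, and (W2) also concerns domain tests and races between components. Theorem 2 needs neither notion.

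**Theorem 1 (Computable discretization).** Let $P$ be a closed process with effective vector fields, and let $h,\varepsilon>0$ be rational. From these data one can compute a discrete process $D$, with polynomial expressions and rational constants, such that $P\cong^v_{h,\varepsilon}D$ without drift for every $v$ at which $P$ is weakly robust.

**Theorem 2 (Discretization without robustness).** Let $P$ be a closed process and $\bar c$ a finite, possibly empty, tuple of reals. There is a set $N\subseteq\mathbb R^n$ with the following properties.

1. For all $h,\varepsilon>0$ there is a discrete process $D$ such that $P\cong^v_{h,\varepsilon}D$ without drift for every $v\notin N$. Its expressions are polynomial, and its constants are rationals, $\bar c$ and one further real $\alpha$.
2. $N$ contains no point whose coordinates are algebraic over $\mathbb Q(\bar c)$.
3. If the vector fields are analytic, then $N$ has Lebesgue measure zero. More generally, $N\cap S$ then has $d$-dimensional Hausdorff measure zero for every $d$-dimensional set $S$ that is semialgebraic over $\mathbb Q(\bar c)$.

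Taking $\bar c=v_0$ covers any prescribed initial state $v_0$, which is the setting of [1]. For a single state this amounts to tabulating the behaviour. The substance of Theorem 2 is that one countable table serves almost all states.

**Theorem 3 (Limits).** Let $h>0$ be arbitrary.

1. There is a closed process $P_1$ without loops or conditionals, whose only ODE is $\dot x=-x$, such that for $\varepsilon<1/2$ no discrete $D$ satisfies $P_1\cong^v_{h,\varepsilon}D$ for all $v$.
2. There is an open process $P_2$ with real inputs, whose only ODE is linear and GAS, such that no discrete $D$ satisfies $P_2\cong^0_{h,\varepsilon}D$ for any $\varepsilon$.
3. There is a closed process $P_3$ with an effective analytic vector field such that for $\varepsilon<1/2$ no discrete $D$ with computable constants satisfies $P_3\cong^v_{h,\varepsilon}D$ for almost all $v$.

In parts 1 and 2, $D$ may use arbitrary real constants.

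Part 2 also shows that one cannot in general replace each parallel component by a bisimilar discrete component.

## 6 Case study

**The water tank.** In the example of [1], the level $\lambda>0$ of a tank obeys

$$\dot\lambda=\nu Q_{\max}-A\sqrt{2g\lambda},$$

where $\nu\in\{0,1\}$ is the valve position. Every $p$ time units a controller reads the level. It closes the valve if $\lambda\ge ub$ and opens it if $\lambda\le lb$. Take rational parameters, fix the initial valve position, and put no bound on the repetitions.

Evolutions end only when the controller's timer crosses zero, so (W1) holds. The timer and the valve variables have the same values in all sketches of a history. Thus (W2) can fail only if a sampled level equals $lb$ or $ub$.

For a fixed history, the latest sample is obtained from the initial level by composing time-$p$ maps of scalar ODEs. This composition is injective, so each history excludes at most two initial levels. Theorem 1 therefore gives one computable discretization that is correct for all time, from all but countably many initial levels.

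**A bouncing ball.** Consider

$$\big(\langle\dot x=y,\ \dot y=-1\ \&\ x>0\vee y>0\rangle;\ (x=0\to y:=-y/2)\big)^*.$$

The ODE has no equilibrium, the test has no margin, and the impact times accumulate. From $x>0$, every evolution ends with $x=0$ and $y<0$, which gives (W1). Near such a point the boundary of the domain is the line $x=0$. Nearby sketches therefore also pass the test, which gives (W2). Theorem 1 applies to every initial state with $x>0$.

**A single evolution.** The process $\langle\dot{\mathbf x}=f\,\&\,\mathrm{true}\rangle$ is weakly robust everywhere. Theorem 1 applies to it for every effective $f$, including the Lorenz system with rational parameters.

## 7 Conclusion

Closed HCSP processes with semialgebraic discrete data can be discretized for all time without stability or bounds on repetition. For effective vector fields, a computable discretization works from all weakly robust states. For analytic vector fields, one extra real constant removes the robustness assumption from almost all states.

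Two questions remain. The field in Theorem 3(3) is not polynomial, and we do not know whether the constant can be removed for polynomial fields. It would also be useful to bound the work per step when quantitative margins are available.

## References

1. G. Yan, L. Jiao, Y. Li, S. Wang, N. Zhan. Approximate bisimulation and discretization of Hybrid CSP. FM 2016. arXiv:1609.00091.
2. G. Yan, L. Jiao, S. Wang, L. Wang, N. Zhan. Automatically generating SystemC code from HCSP formal models. *ACM TOSEM* 29(1), 2020.
3. G. Yan, L. Jiao, S. Wang, N. Zhan. Synthesizing SystemC code from delay Hybrid CSP. APLAS 2017. arXiv:1709.09019.
4. S. Wang, Z. Ji, B. Zhan, X. Xu, Q. Gao, N. Zhan. Formally verified C code generation from Hybrid Communicating Sequential Processes. arXiv:2402.15674, 2024.
5. J. He. From CSP to hybrid systems. In *A Classical Mind*, Prentice Hall, 1994.
6. A. Girard, G. Pappas. Approximation metrics for discrete and continuous systems. *IEEE Trans. Automat. Control* 52, 2007.
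7. G. Pola, A. Girard, P. Tabuada. Approximately bisimilar symbolic models for nonlinear control systems. *Automatica* 44, 2008.
8. P. Collins. Semantics and computability of the evolution of hybrid systems. *SIAM J. Control Optim.* 49, 2011.
9. P. Collins, D. Graça. Effective computability of solutions of differential inclusions: the ten thousand monkeys approach. *J. Universal Comput. Sci.* 15, 2009.
10. N. Müller. The iRRAM: exact arithmetic in C++. CCA 2000.
11. A. Platzer. The complete proof theory of hybrid systems. LICS 2012.
12. N. Abou El Wafa, A. Platzer. Complete robust hybrid systems reachability. arXiv:2602.22853, 2026.
13. L. Blum, F. Cucker, M. Shub, S. Smale. *Complexity and Real Computation*. Springer, 1998.
14. G. Lafferriere, G. Pappas, S. Sastry. O-minimal hybrid systems. *Math. Control Signals Systems* 13, 2000.
15. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
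16. L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
17. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice Hall, 1967.

## Appendix

### Proof of Proposition 1

Suppose $D$ has no while loop. Among its runs that never enter the body of a repetition, the number of $\tau$ steps is bounded. Take a run with the largest number. Leaving a repetition is possible whenever entering it is, so after this run no $\tau$ step can ever occur. The observation is then constant. This is impossible, since every reachable state of the ODE leads to unbounded observations.

Suppose instead that all waits are constant. The $\tau$ steps of $D$ occur at time $0$ or when a timer expires, hence at $O(T)$ instants up to time $T$. The ODE has no $\tau$ step, so at each instant the observation of $D$ changes by at most $2\varepsilon$. It therefore grows at most linearly, whereas the ODE reaches $e^T$ in a single delay $T$. ∎

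### Proof of Lemma 1

Choose a rational step $s>0$ of which $a$ and $b$ are multiples. A *chain* consists of rational balls $\mathbb B(z_j,r_j)$ for $0\le j\le b/s$, and enumerated triples $(Q_j,M_j,L_j)$ for $j<b/s$, such that

$$\mathbb B(z_j,r_j+M_js)\subseteq\operatorname{int}Q_j,\qquad r_{j+1}=(1+L_js)r_j+(L_jM_j+1)s^2,$$

and $z_{j+1}$ is a computed approximation of $z_j+sf(z_j)$ within $s^2$.

A solution that is in $\mathbb B(z_j,r_j)$ at time $js$ exists for a further time $s$, and stays in $\mathbb B(z_j,r_j+M_js)$ meanwhile. By the integral equation, its distance from $z_j+sf(z_j)$ at time $(j+1)s$ is at most $r_j+sL_j(r_j+M_js)$. It is therefore in $\mathbb B(z_{j+1},r_{j+1})$ at that time.

Accept $K\vdash_{[a,b]}U$ on finding finitely many chains whose initial balls have interiors covering $K$, and whose enclosures for the times in $[a,b]$ lie in $U$. These inclusions are decidable by (S), and only true statements are accepted.

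Conversely, suppose the statement is true, and let $x\in K$. Cover $X([0,b],x)$ by the interiors of finitely many enumerated boxes, and let $M,L$ be the largest of their constants. Choose $\rho>0$ so that each ball $\mathbb B(X(t,x),\rho)$ with $t\in[0,b]$ lies in one of these interiors, and lies in $U$ if $t\ge a$.

Start a chain with $x$ in the interior of its first ball, and use only these boxes. As long as the chain continues,

$$r_j\le\bar r:=e^{Lb}\big(r_0+(LM+1)bs\big),\qquad \mathbb B(z_j,r_j+Ms)\subseteq\mathbb B\big(X(js,x),2\bar r+Ms\big).$$

For small $r_0$ and $s$ we have $2\bar r+Ms\le\rho$. The chain then continues to time $b$, with the required enclosures inside $U$. By compactness, finitely many such chains cover $K$. ∎

### Proof of Lemma 2

**The relation.** Along a run of $D_{\mathcal T}$ we track a *position* $(w,t')$. It denotes the state of $P$ at time $t'$ after the history $w$. We identify $(w,\theta_w)$ with $(w\varphi,0)$ when the evolution ends.

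The initial position consists of the empty history and time $0$. It changes only in the following ways.

- A synchronization on $\mathit{jmp}_\sigma$ changes $(w,0)$ to $(w\sigma,0)$.
- After $r$ time units of the wait in a Run, the position is $(w,t+r)$.
- After $r$ time units of the wait in an End, it is $\big(w,\ t+r\frac{\theta_w-t}{b-t}\big)$.

By soundness and induction, each round of *Main* begins at the position $(w,t)$ given by its variables, with $w$ feasible and either $t=0$ or $0<t<\theta_w$. Positions are thus well defined. Let $\mathcal B$ relate each reachable state of $D_{\mathcal T}$ to the state of $P$ at its position.

**Observations.** They agree initially. A synchronization on $\mathit{put}_i$ replaces one coordinate by a value within $\varepsilon$ of the true one. During a wait the stored vector is $z$, which is within $\varepsilon$ by correctness of the instruction. An edge $\sigma$ changes at most the variable $i(\sigma)$. The synchronization on $\mathit{jmp}_\sigma$ sets that variable, in the same step, to within $\varepsilon$ of its new value. Hence related observations always differ by at most $\varepsilon$.

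**Moves of $D_{\mathcal T}$.** A synchronization on $\mathit{jmp}_\sigma$ is matched by the enabled edge $\sigma$. Every other $\tau$ step is matched by no move.

Time passes only during the waits of *Main*. Indeed, when *Main* offers a communication, *Store* is either ready for it or has a $\tau$ step to take. A delay in a Run is matched by the same delay. A delay $r\le b-t$ in an End is matched by $r(\theta_w-t)/(b-t)$, which differs from $r$ by at most $b-\theta_w\le h$.

**Progress.** Suppose $E_w=\emptyset$ and $P$ is not stuck. By completeness, every search with history $w$ succeeds. We claim that either an End is selected after finitely many rounds, or the evolution does not end and the successive values of $t$ tend to $\theta_w$.

Suppose infinitely many Runs are selected. The values of $t$ increase to some $t_\infty\in(0,\theta_w]$. No entry is selected twice, because $t\ge b$ after its use.

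If $t_\infty<\theta_w$, completeness gives a Run with $a<t_\infty<b$. If $t_\infty=\theta_w$ and the evolution ends, it gives an End with $a<t_\infty$. In either case one fixed entry applies in all sufficiently late rounds. Those rounds select that entry or an earlier one, and there are only finitely many such entries. This contradiction proves the claim.

**Moves of $P$.** Suppose $P$ takes an edge $\sigma$. The position is then $(w,0)$ with $\sigma\in E_w$, so *Main* is not in an unfinished wait. By $\tau$ steps that preserve the position, it completes its bookkeeping and its search. By completeness and soundness it finds a Jump with $E=E_w$. It can then synchronize on $\mathit{jmp}_\sigma$.

Suppose $P$ delays by $r>0$ from the position $(w,t')$. Then $t'+r\le\theta_w$, with equality only if the evolution ends. By the claim, $D_{\mathcal T}$ reaches the position $(w,t'+r)$ in finitely many $\tau$ steps and delays. At most one End is involved, so the total delay differs from $r$ by at most $h$.

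A stuck state has no move to match except the zero delay. Thus $\mathcal B$ is an $(h,\varepsilon)$-approximate bisimulation.

**Drift.** Elapsed times diverge only during Ends. A run contains at most one End for each length of history. The total difference is therefore at most $\sum_{k\ge0}h2^{-k-1}=h$. ∎

*Remark.* Suppose no stuck state is reachable, as when the fields are defined everywhere. Then the same relation works when maximal $\tau$ sequences are merged as in [1]. If $D_{\mathcal T}$ has no $\tau$ step, it is in an unfinished wait, so the related state of $P$ has none either. If $P$ has no $\tau$ step, $D_{\mathcal T}$ reaches such a wait without changing position.

### Proof of Theorem 1

By Lemma 2 it suffices to enumerate a table that is complete at every weakly robust state. We take $\bar c$ empty.

**Frames.** Let $w$ have length $k$. A *frame* for $w$ consists of boxes $K_0,\dots,K_k$, and rationals $0<a_j<b_j$ for each move $j$ equal to $\varphi$, subject to the following conditions.

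- If move $j$ is an edge $\sigma$, then $R_\sigma(K_{j-1})\subseteq K_j$.
- If move $j$ is $\varphi$ at $\ell$, then for the field $f_\ell$,

$$K_{j-1}\vdash_{[0,a_j]}I_\ell,\qquad K_{j-1}\vdash_{[a_j,b_j]}\operatorname{int}K_j,\qquad K_{j-1}\vdash_{[b_j,b_j]}\mathbb R^m\setminus\overline{I_\ell}.\tag{1}$$

Frames can be enumerated by Lemma 1 and (S). A sketch is *in* the frame if $x_j\in K_j$ for all $j$ and $d_j\in[a_j,b_j]$ for each evolution move.

*Claim A. If $w$ is feasible from $v$ and $(v,0)\in K_0$, then its execution is in the frame.*

This follows by induction on $j$. For an evolution, the first and third statements in (1) place the first exit time in $(a_j,b_j)$. The second then places the exit point in $K_j$.

*Claim B. Let $P$ be weakly robust at $v$, and let $w$ be feasible from $v$ with execution $(x_0,d_1,\dots,x_k)$. For every $\gamma>0$ there is a frame with $x_j\in\operatorname{int}K_j$ for all $j$, whose boxes and intervals have diameter less than $\gamma$.*

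Choose a small $K_k$ around $x_k$ and work backwards. For an edge, continuity of $R_\sigma$ gives $K_{j-1}$.

For an evolution, let $X$ be the solution from $x_{j-1}$. By (W1) and continuity there are rationals $0<a_j<d_j<b_j$, arbitrarily close together, with

$$X([a_j,b_j])\subseteq\operatorname{int}K_j,\qquad X(b_j)\notin\overline{I_\ell}.$$

Also $X([0,a_j])\subseteq I_\ell$. The three target sets are open, so continuous dependence gives (1) for every sufficiently small box around $x_{j-1}$. This proves Claim B.

**The table.** For each history $w$ and each frame for it, put

$$I=I_{\ell_w},\qquad C_0=\{v:(v,0)\in K_0\},\qquad U_z=\{x:\|Hx-z\|<\varepsilon\}.$$

List the following entries, where $\vdash$ refers to $f_{\ell_w}$.

1. $(C_0,w,\mathrm{Run}(a,b,z))$, whenever $0\le a<b$, $K_k\vdash_{[0,b]}I$ and $K_k\vdash_{[a,b]}U_z$.
2. $(C_0,w,\mathrm{End}(a,b,z))$, whenever $0<a<b\le a+h2^{-k-1}$, $K_k\vdash_{[0,a]}I$, $K_k\vdash_{[a,b]}U_z$ and $K_k\vdash_{[b,b]}\mathbb R^m\setminus\overline I$.
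3. $(C_E,w,\mathrm{Jump}(E,(z_\sigma)))$, whenever $E$ is a nonempty set of edges leaving $\ell_w$ and $|R_\sigma(x)_{i(\sigma)}-z_\sigma|\le\varepsilon$ for all $x\in K_k$ and $\sigma\in E$.

Here $C_E$ is the set of $v\in C_0$ such that every sketch of $w$ from $v$ in the frame has $\mathit{En}(\ell_w,x_k)=E$. A quantifier-free formula for $C_E$ is computable by (S). The list can therefore be generated by an algorithm obtained from $P$, $h$ and $\varepsilon$.

**Soundness.** Let $v$ be in the cell of a listed entry, with $w$ feasible from $v$. By Claim A, $x_w\in K_k$. The listed conditions then make a Run or an End correct. For a Jump, the execution is itself a sketch in the frame, so $E_w=E$ and the instruction is correct.

**Completeness.** Let $P$ be weakly robust at $v$, and let $w$ be feasible from $v$.

If $E_w\ne\emptyset$, Claim B gives a frame smaller than the $\gamma$ of (W2), and so small that each $R_\sigma$ varies by less than $\varepsilon/2$ on $K_k$. Then $v\in C_{E_w}$, and suitable dyadic values $z_\sigma$ exist.

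If $E_w=\emptyset$ and $t<\theta_w$, choose a short dyadic interval $[a,b]\subseteq[0,\theta_w)$ as in Definition 3(2), and a dyadic $z$ with $X_w([a,b])\subseteq U_z$. By continuous dependence, the conditions of item 1 hold for every small box around $x_w$. Claim B supplies a frame ending in such a box.

If the evolution ends, (W1) gives dyadic $0<a<\theta_w<b$ and $z$ with

$$b-a\le h2^{-k-1},\qquad X_w([a,b])\subseteq U_z,\qquad X_w(b)\notin\overline I.$$

The same argument gives an entry as in item 2. ∎

### Proof of Theorem 2

Let $S$ be semialgebraic over $\mathbb Q(\bar c)$. Call $v\in S$ *regular in $S$* if, for each $w$ feasible from $v$, there is a neighbourhood of $v$ in $S$ on which $w$ is feasible, $E_w$ is constant, and the execution of $w$ is continuous in the initial state.

Let $N$ be the set of states that are regular in no such $S$. It does not depend on $h$ or $\varepsilon$.

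**Part 1.** Let $\mathcal T$ consist of *all* sound entries, supplied by the constant $\alpha$. Let $v$ be regular in $S$, and let $w$ be feasible from $v$. We show that each instruction required by Definition 3 can be chosen to be correct on a neighbourhood of $v$ in $S$.

- For a Jump, choose each $z_\sigma$ with error less than $\varepsilon$ at $v$. Correctness persists because $E_w$ is locally constant and $x_w$ is continuous.
- For a Run, choose $[a,b]\subseteq[0,\theta_w)$ as required, and $z$ with error less than $\varepsilon$ on $[a,b]$. Correctness persists by continuity of $x_w$ and of the flow, since $I_{\ell_w}$ is open.
- For an End, choose $0<a<\theta_w<b$ close together, and $z$ with error less than $\varepsilon$ on $[a,b]$. Regularity for $w\varphi$ shows that the evolution also ends from nearby states of $S$, at a time in $(a,b)$. The error bound persists by continuity.

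Intersecting $S$ with a small box around $v$ gives a cell on which the instruction is correct. The resulting entry is sound, and so belongs to $\mathcal T$. Hence $\mathcal T$ is complete at $v$, and Lemma 2 applies.

**Part 2.** If $v$ is algebraic over $\mathbb Q(\bar c)$, then $\{v\}$ is semialgebraic over that field, and $v$ is regular in it.

**Part 3.** Let $S$ have dimension $d$. Each flow $X_\ell$ is analytic on an open set $W_\ell\subseteq\mathbb R\times\mathbb R^m$. Enumerate the boxes contained in $W_\ell$, and let $W_\ell^r$ be the union of the first $r$. The restriction of $X_\ell$ to $W_\ell^r$ is definable, and every compact subset of $W_\ell$ lies in some $W_\ell^r$.

Let $F_{w,r}$ be the set of $v\in S$ from which $w$ is feasible and for which each evolution move $j$, at its location $\ell$, satisfies

$$[0,d_j]\times\{x_{j-1}\}\subseteq W_\ell^r.$$

Given this inclusion, such a move is described by the first-order conditions

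$$d_j>0,\qquad \forall t\in[0,d_j)\ \ X_\ell(t,x_{j-1})\in I_\ell,\qquad x_j=X_\ell(d_j,x_{j-1})\notin I_\ell.$$

Edges are described by semialgebraic conditions. So $F_{w,r}$ is definable, and so are the execution of $w$ and the set $E_w$ as functions on it.

By (O), partition $S$ into finitely many definable pieces, each disjoint from $F_{w,r}$ or contained in it. We may arrange that on each piece of the second kind the execution is continuous and $E_w$ is constant. Let $Z_{w,r}$ be the union of the sets $\overline A\setminus A$ over all pieces $A$. It has dimension less than $d$.

A point of $S\setminus Z_{w,r}$ is in the closure of no piece but its own. It is therefore interior to its piece relative to $S$. Every state of $S$ from which $w$ is feasible lies in some $F_{w,r}$. Hence every point of $S$ outside $\bigcup_{w,r}Z_{w,r}$ is regular in $S$.

This countable union contains $N\cap S$ and has $d$-dimensional Hausdorff measure zero. Taking $S=\mathbb R^n$ gives the assertion about Lebesgue measure. ∎

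### Proof of Theorem 3

A *path* of a discrete process is a finite sequence of edges, external communications and delays, with communicated values and durations left unspecified. There are countably many paths. Only timers change during a delay. Hence, for each path, the relation between the initial state, the input values and the final state is semialgebraic. A formula for it, in terms of the constants of the process, is computable from the path.

**Part 1.** Let

$$P_1=\big(\langle\dot x=-x\ \&\ x>1\rangle\unrhd(ch!0\to\mathrm{skip})\big)\ \parallel\ \big(\mathrm{wait}\ y;\ ch?u;\ z:=1\big).$$

Start with $x>1$, $y>0$ and $u=z=0$. Then $z=1$ is reachable exactly when $y\le\ln x$. Otherwise $z$ remains $0$.

Suppose $D$ works from all these states. Since $\varepsilon<1/2$, it can reach $z>1/2$ exactly when $y\le\ln x$. So the set $\{(x,y):x>1,\ 0<y\le\ln x\}$ is a countable union of semialgebraic sets.

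One of them, $A$, contains uncountably many points of the curve $y=\ln x$. None of these is interior to $A$, so by (S) a nonzero polynomial $p$ vanishes at all of them. The analytic function $p(x,\ln x)$ has uncountably many zeros, and thus vanishes identically. This contradicts (S).

**Part 2.** Let $P_2$ be the process

$$
\begin{aligned}
\mathrm{while}\ b=0\ \mathrm{do}\ \big(\ &\mathit{in}?x\to(y:=0;\ \langle\dot x=-x,\ \dot y=x-y\ \&\ x>1\rangle;\ s:=s+y^2)\\
\square\ &\mathit{go}?u\to(z:=us;\ b:=1)\ \big).
\end{aligned}
$$

After an input $\xi>1$, the solution is $x=\xi e^{-t}$, $y=\xi te^{-t}$, and it exits with $y=\ln\xi$. Starting from the zero state, inputs $\xi_1,\dots,\xi_k>1$ therefore lead to

$$s=F(\xi):=\sum_{i=1}^k(\ln\xi_i)^2.$$

Suppose $P_2\cong^0_{h,\varepsilon}D$. Choose $k$ larger than the number of real coordinates of $D$, timers included. For each $\xi\in(2,3)^k$, $D$ has a run whose events are exactly these $k$ inputs.

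By (S) and countability, one path serves for all $\xi$ in a nonempty open set. Choose its final state as a semialgebraic function $\Phi(\xi)$. On a smaller open set, $\Phi$ is analytic with constant rank less than $k$. Shrinking again, Cramer's rule gives a nowhere zero, analytic, semialgebraic vector field $V$ with $\Phi'V=0$.

Suppose $F'V$ vanished identically, that is,

$$\sum_iV_i(\xi)\frac{\ln\xi_i}{\xi_i}=0.$$

Choose a point and an index $j$ with $V_j\ne0$ there, and freeze the other coordinates. Solving for $\ln\xi_j$ makes $\ln$ semialgebraic on an interval, contrary to (S).

So $F$ is nonconstant on some integral curve of $V$, along which $\Phi$ is constant. We obtain $\xi,\xi'$ with $F(\xi)\ne F(\xi')$ and $\Phi(\xi)=\Phi(\xi')=:q$.

Matching the two runs of $D$ shows that $q$ is related to states $p$ and $p'$ of $P_2$, reached after the inputs $\xi$ and $\xi'$ respectively. From $p'$, a run whose only event is $\mathit{go}?u$ reaches $z=uF(\xi')$. Match this run from $q$, and match the result from $p$. The last run ends with $z\in\{0,uF(\xi)\}$.

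Thus $uF(\xi')$ is within $2\varepsilon$ of $0$ or of $uF(\xi)$. Since $F(\xi')>0$ and $F(\xi')\ne F(\xi)$, this fails for large $u$.

**Part 3.** Put $a_j=2^{-j-T_j}$ if Turing machine $j$ halts after $T_j$ steps, and $a_j=0$ if it never halts. These reals are uniformly computable. Define

$$g(x)=\sum_{j\ge0}a_j\left(\frac{\sin\pi(x-j)}{\pi(x-j)}\right)^2.$$

The series converges locally uniformly on $\mathbb C$, so $g$ is entire, and $g(j)=a_j$. On $\mathbb R$ it is computable, bounded by $2$ and $2\pi$-Lipschitz. It is therefore effective. Let $P_3$ be

$$
\begin{aligned}
&i:=0;\ (\mathrm{while}\ i+1\le x\ \mathrm{do}\ i:=i+1);\ y:=0;\ t:=0;\\
&\langle\dot y=g(i),\ \dot t=1\ \&\ t<1\rangle;\ (y=0\to z:=1).
\end{aligned}
$$

Let $O_j$ be the open set of initial states with $j<x<j+1$ and $z<0$. From $O_j$, the process reaches $z=1$ if machine $j$ never halts. Otherwise $z$ stays negative.

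Suppose $D$ has computable constants and works from almost every state. For each path of $D$, consider the semialgebraic set of states in $O_j$ from which that path reaches $z>1/2$. If machine $j$ halts, all these sets are null. If it does not, they cover almost all of $O_j$, so one has nonempty interior. Thus machine $j$ fails to halt exactly when one of these sets has nonempty interior.

For a given path and $j$, this property is decidable. By (S) it reduces to finding the signs of integer polynomials at the fixed constants of $D$. The rational polynomials vanishing at those constants form a fixed finitely generated ideal, in which membership is decidable. The sign of a nonzero value is found by approximation.

The set of nonhalting machines would therefore be recursively enumerable, which is false. ∎
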